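# Higher-order LP Relaxations Are Universal on Grids of Constant Height

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference in a binary pairwise model is often relaxed to a linear program over the Sherali-Adams polytope $\mathbb L_k$, which makes all clusters of $k$ variables consistent. Rowland, Pacchiano and Weller showed that for $k=3$, only the clusters inside a triangulation matter. We show that this fails for every $k\ge4$, and determine by how much. Fix $4\le k\le r$. Our main result is that $\mathbb L_k$ of an arbitrary graph is a projection of a face of $\mathbb L_k$ of a grid with $O(r)$ rows and near-linear length. We also count the clusters of size at most $r$ needed on $n$-vertex graphs whose treewidth is bounded by a sufficiently large constant. In the worst case, $\Theta(n^k)$ are needed to match the polytope $\mathbb L_k$, and $\Theta(n^{k-1})$ to solve a single model on which $\mathbb L_k$ is tight.

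## 1 INTRODUCTION

Finding a most likely configuration of a graphical model, or *MAP inference*, is NP-hard even for binary variables with pairwise potentials. A standard approach optimizes over distributions that are only locally consistent. Consistency on all clusters of at most $k$ variables gives the polytope $\mathbb L_k$ of Sherali and Adams (1990). A model with $n$ variables has $\Theta(n^k)$ such clusters, so one would like to know which of them can be left out.

### 1.1 Treewidth and Triplet Constraints

If a graph has treewidth less than $k$, the clusters of a junction tree already give the exact answer (Wainwright and Jordan, 2004). Rowland, Pacchiano and Weller (2017, Theorem 4) showed that for $k=3$, a tree decomposition remains useful when it is too wide to guarantee exactness: the triangles of any triangulation define all of $\mathbb L_3$. At treewidth $w$, this reduces the number of triplets from $\Theta(n^3)$ to $O(nw^2)$.

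### 1.2 Higher Levels

The same paper shows that $\mathbb L_4$ is tight on some graphs that the treewidth condition does not cover. It gives no reduction in the number of clusters for $\mathbb L_4$, and we ask whether one exists. Even if the literal extension failed, one might hope to repair it by using larger clusters, a wider triangulation, or clusters chosen after seeing the potentials. We give lower bounds against each of these.

The underlying reason is that $\mathbb L_4$ can recognize when two distant parts of a model perform the same computation, and then forces their results to agree. Such agreements can connect a long, thin graph to itself in any pattern.

### 1.3 Main Contributions

Throughout this summary, $4\le k\le r$ are fixed.

In §3, we characterize the chordal graphs whose cliques of size at most $k$ define $\mathbb L_k$. Every block must be complete or have treewidth less than $k$.

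In §4, we give our main result. For any graph $G$ with $n$ vertices and $m$ edges, $\mathbb L_k(G)$ is a projection of a face of $\mathbb L_k$ of a grid with $O(r)$ rows and $O(r^2(n+m)\log^3n)$ columns. One construction preserves all levels $4,\dots,r$ exactly, and its height is optimal up to a constant factor. Consequently, on such grids there are models solved by $\mathbb L_4$ for which a triangulation needs almost linear width if only clusters of size at most $r$ are used. Optimizing over $\mathbb L_k$ is also P-complete on grids of a suitable constant height.

In §5, we find the worst-case number of clusters of size at most $r$ needed at sufficiently large constant treewidth. It is $\Theta(n^k)$ to match $\mathbb L_k$ for all potentials, and $\Theta(n^{k-1})$ to solve one model on which $\mathbb L_k$ is tight. For $k=3$, both numbers are $O(n)$.

### 1.4 Related Work

Průša and Werner (2015) proved that the local polytope with three labels is universal for linear programming, with no bound on treewidth. Aboulker et al. (2019) obtained the marginal polytope of $K_n$ as a projection of a face of the marginal polytope of a grid with $\Theta(n)$ rows. For relaxations, we need a number of rows independent of $n$. That a sparse relaxation can be weaker than its dense version is known for sums of squares (Nie and Demmel, 2008).

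Our main construction builds on the hardness condensation of Razborov (2016), developed further by Berkholz and Nordström (2016). They substitute parities along an expander, which shrinks the number of variables polynomially and multiplies the width of proofs. We iterate such a substitution until $O(r)$ variables remain, and keep the intermediate sums as variables of the model. This gives bounded treewidth with no change of level. The local distributions for parity constraints follow Grigoriev (2001) and Schoenebeck (2008). We also use additive secret sharing, as in Ishai et al. (2003), and the standard crossing of wires by three parity gates (see McColl, 1981).

Atserias et al. (2016) gave formulas with refutations of width $k$ whose Sherali-Adams refutations have size $n^{\Omega(k)}$, whatever their degree. Our bounds in §5 limit the cluster size, as any superlinear bound at constant treewidth must, and they give exact exponents. They apply to cluster pursuit with clusters of bounded size (Sontag et al., 2008; Batra et al., 2011).

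## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Cluster Relaxations

A binary pairwise model on $G=(V,E)$ gives $x\in\{0,1\}^V$ the score $\sum_{i\in V}\theta_ix_i+\sum_{ij\in E}\theta_{ij}x_ix_j$, up to an additive constant. Maximizing the score is equivalent to maximizing $\langle\theta,q\rangle$ over the marginal polytope $\mathbb M(G)$, the convex hull of the vectors $((x_i)_{i\in V},(x_ix_j)_{ij\in E})$.

**Definition 1.** A *cluster family* $\mathcal C$ is a set of subsets of $V$. Its *order* is the largest size of a member. A *local system* on $\mathcal C$ assigns a distribution $\tau_W$ on $\{0,1\}^W$ to every vertex, edge and subset of a cluster $W$, such that $\tau_{W'}$ is the marginal of $\tau_W$ whenever $W'\subseteq W$. The polytope $\mathbb L_{\mathcal C}(G)$ consists of the resulting vectors $q_i=\tau_{\{i\}}(1)$, $q_{ij}=\tau_{\{i,j\}}(1,1)$, for $i\in V$ and $ij\in E$.

Taking all sets of size at most $k$ gives *level-$k$ systems* and the polytope $\mathbb L_k(G)$. A *triangulation* of $G$ is a chordal supergraph $H$ on $V$. Taking the cliques of $H$ of size at most $k$ gives a polytope $\mathbb L_k^H(G)\supseteq\mathbb L_k(G)$. A polytope or cluster family is *tight* for a model if its optimum equals the MAP score.

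**Theorem 2** (Wainwright and Jordan, 2004)**.** *If $G$ has treewidth less than $k$, then $\mathbb L_k(G)=\mathbb M(G)$.*

**Theorem 3** (Rowland et al., 2017)**.** *For every triangulation $H$ of $G$, $\mathbb L_3^H(G)=\mathbb L_3(G)$.*

### 2.2 Constraints and Faces

A relation among some variables *holds* in a local system if it has probability one under their distribution. If the variables of several relations that hold lie in one cluster, then every logical consequence of those relations holds too.

We impose constraints using the following nonnegative quadratic *penalties*. Any variable may be complemented.

| Constraint | $x=0$ | $x=y$ | $x\le y$ | $z=x+y$ | $z=xy$ |
|---|---|---|---|---|---|
| Penalty | $x$ | $(x-y)^2$ | $x(1-y)$ | $(z-x-y)^2$ | $xy-2xz-2yz+3z$ |

If the variables of each constraint are pairwise adjacent, the expected total penalty is an affine function $\Psi(q)$. For $k\ge3$ it is nonnegative on $\mathbb L_k$, and it vanishes exactly when all the constraints hold.

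Faces can be enforced by finite potentials. Suppose that $\Psi$ is affine and nonnegative on a polytope $P$, and vanishes somewhere on it. Checking the vertices shows that for any affine $f$ and all large $M$,

$$\max_P\,(f-M\Psi)=\max\{f(q):q\in P,\ \Psi(q)=0\}.\tag{1}$$

## 3 CHORDALITY BEYOND THE TRIPLET POLYTOPE

Cliques clearly define $\mathbb L_k$ on a complete graph, and on a chordal graph of treewidth less than $k$. Up to gluing at cut vertices, there are no other cases.

**Theorem 4.** *Let $k\ge4$ and let $H$ be chordal. Then $\mathbb L_k^H(H)=\mathbb L_k(H)$ if and only if every block of $H$ is complete or has treewidth less than $k$. Proof in the Supplement §7.*

For example, equality fails for $k=4$ on $K_5$ with a sixth vertex joined to two of its vertices.

## 4 UNIVERSALITY ON GRIDS OF CONSTANT HEIGHT

### 4.1 The Main Theorem

**Theorem 5.** *Let $r\ge4$, and let $G$ have $n\ge2$ vertices and $m$ edges. There are a grid $\Gamma$ with $O(r)$ rows and $O(r^2(n+m)\log^3n)$ columns, an affine function $\Phi$ that is nonnegative on $\mathbb L_4(\Gamma)$, and a coordinate projection $\pi$, such that*

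$$\pi\big(\{q\in\mathbb L_k(\Gamma):\Phi(q)=0\}\big)=\mathbb L_k(G)\qquad\text{for all }4\le k\le r.$$

*The implied constants are absolute. Proof in the Supplement §8 and §9.*

At least $r$ rows are necessary. With fewer, Theorem 2 makes $\mathbb L_r(\Gamma)$ integral, whereas $\mathbb L_r(K_{r+1})$ is not: it contains the point $q_i=1/r$, $q_{ij}=0$. For fixed $r$, comparing dimensions shows that the length is optimal up to the factor $\log^3n$.

The idea is as follows. The grid carries $w=O(r)$ data bits along its rows. Each vertex $v$ of $G$ receives a long word whose letters are data bits, and wherever $x_v$ is needed, the grid recomputes the parity of that word. Level 4 can check, letter by letter, that two computations of the same word agree.

There are only $2^w$ parities of the data, so in true configurations the values of different words are highly dependent. We choose the words so that level $r$ detects none of these dependencies.

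### 4.2 Consequences

Theorem 3 cannot be recovered by widening the triangulation moderately, even with larger clusters and with knowledge of the potentials.

**Corollary 6.** *Fix $r\ge4$. For infinitely many $N$, there is a model on a grid $\Gamma$ with $O(r)$ rows and $N$ columns for which $\mathbb L_4(\Gamma)$ is tight, but every triangulation $H$ with $\mathbb L_r^H(\Gamma)$ tight has treewidth $\Omega(N/(r^2\log^3N))$. Proof in the Supplement §10.*

Exact MAP inference on a grid of fixed height is a product of constant-size matrices over the $(\max,+)$ semiring, so it lies in the parallel class NC. The same is not true of the relaxation unless $\mathrm{NC}=\mathrm P$.

**Corollary 7.** *For each $k\ge4$ there is an $h$ for which the following problem is P-complete under logspace reductions: given integer potentials on an $h$-row grid and an integer threshold, all in binary, decide whether the optimum over $\mathbb L_k$ reaches the threshold. Proof in the Supplement §10.*

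## 5 HOW MANY CLUSTERS ARE NEEDED?

We now allow arbitrary clusters of bounded size. Implied constants in cluster counts depend on $k$ and $r$.

### 5.1 Clusters Chosen from the Graph

The defining family of $\mathbb L_k$ can be reduced by at most a constant factor, even on thin grids.

**Theorem 8.** *Fix $4\le k\le r$. There is an $h=O(r)$ such that, on the $h\times N$ grid $\Gamma$, every cluster family of order at most $r$ with $\mathbb L_{\mathcal C}(\Gamma)\subseteq\mathbb L_k(\Gamma)$ has $\Omega(N^k)$ members. Proof in the Supplement §11.*

### 5.2 Clusters Chosen from the Potentials

If we need only solve one model, the worst case improves by exactly a factor of $n$.

**Theorem 9.** *Fix $4\le k\le r$.*

*(i) Every $n$-variable model for which $\mathbb L_k$ is tight has a tight cluster family of order at most $k$ with $O(n^{k-1})$ members.*

*(ii) For infinitely many $n$, there is an $n$-variable model of treewidth at most $kr$ for which $\mathbb L_k$ is tight, but every tight cluster family of order at most $r$ has $\Omega(n^{k-1})$ members.*

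*Proof in the Supplement §11.*

On the models in (ii), a junction tree supplies a tight family of $n$ clusters of size at most $kr+1$. A method limited to size $r$ must add $\Omega(n^{k-1})$ clusters, whatever its selection rule.

### 5.3 Discussion: Small Treewidth

The constants in Theorem 5 are very large. We do not know the least treewidth at which $\mathbb L_4$ becomes universal, and in particular whether it is 4. Our results also concern exact optimization with strong potentials. They do not exclude small cluster families that approximate $\mathbb L_k$.

## 6 CONCLUSION

The triplet polytope decomposes along any triangulation, and no higher level does. For each $k\ge4$, grids of a suitable constant height already carry the level-$k$ polytopes of all graphs. On these grids, small treewidth gives large savings only to methods that are willing to use clusters whose size is comparable to the width.

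## References

P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters*, 47, 2019.

A. Atserias, M. Lauria, and J. Nordström. Narrow proofs may be maximally long. *ACM Transactions on Computational Logic*, 17, 2016.

D. Batra, S. Nowozin, and P. Kohli. Tighter relaxations for MAP-MRF inference: A local primal-dual gap based separation algorithm. In *AISTATS*, 2011.

C. Berkholz and J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. In *LICS*, 2016.

B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 1988.

D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

M. Grohe and D. Marx. On tree width, bramble size, and expansion. *Journal of Combinatorial Theory, Series B*, 99, 2009.

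Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

R. Ladner. The circuit value problem is log space complete for P. *SIGACT News*, 7, 1975.

W. McColl. Planar crossovers. *IEEE Transactions on Computers*, C-30, 1981.

J. Nie and J. Demmel. Sparse SOS relaxations for minimizing functions that are summations of small polynomials. *SIAM Journal on Optimization*, 19, 2008.

D. Průša and T. Werner. Universality of the local marginal polytope. *TPAMI*, 37, 2015.

A. Razborov. A new kind of tradeoffs in propositional proof complexity. *Journal of the ACM*, 63, 2016.

M. Rowland, A. Pacchiano, and A. Weller. Conditions beyond treewidth for tightness of higher-order LP relaxations. In *AISTATS*, 2017.

G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *FOCS*, 2008.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

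D. Sontag, T. Meltzer, A. Globerson, T. Jaakkola, and Y. Weiss. Tightening LP relaxations for MAP using message passing. In *UAI*, 2008.

M. Wainwright and M. Jordan. Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical Report 671, UC Berkeley, 2004.

# APPENDIX: SUPPLEMENTARY MATERIAL

The proofs are arranged as follows.

- §7 Proof of Theorem 4
- §8 Hiding Many Bits in Few
- §9 Proof of Theorem 5
- §10 Proofs of Corollaries 6 and 7
- §11 Proofs of the Cluster Bounds

## 7 Proof of Theorem 4

**Sufficiency.** Take a local system on the cliques of size at most $k$. On a complete block it is already a level-$k$ system. On a block of treewidth less than $k$, every clique is a cluster, so the junction tree theorem extends it to a distribution on the block.

It remains to combine level-$k$ systems on sets $A$ and $B$ that share one vertex $v$ and agree there. If $|W|\le k$ and $W$ lies in neither set, then $(W\cap A)\cup\{v\}$ and $(W\cap B)\cup\{v\}$ both have size at most $k$. Join their distributions so that they are independent given $x_v$, and marginalize to $W$. This commutes with taking marginals, so it gives a level-$k$ system on $A\cup B$. For disjoint sets, use the product.

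**Necessity.** Suppose a block is not complete and has treewidth at least $k$. It has a maximal clique $Q$ with $|Q|\ge k+1$. Let $Q'$ be a neighbor of $Q$ in a clique tree of the block. Since $Q\cap Q'$ separates the block, it contains two vertices $s,t$. Choose $b\in Q'\setminus Q$, and $u\in Q$ not adjacent to $b$. Choose $K\subseteq Q$ of size $k+1$ containing $s,t,u$. Impose

$$x_ix_j=0\quad(i,j\in K,\ i\ne j),\qquad x_b=x_s+x_t.$$

Suppose these hold in a level-$k$ system. For $i\in K\setminus\{s,t\}$, the cluster $\{b,s,t,i\}$ gives $x_bx_i=0$. The cluster $\{b\}\cup(K\setminus\{s,t\})$ has size $k$, and gives

$$\sum_{i\in K}q_i=q_b+\sum_{i\in K\setminus\{s,t\}}q_i\le1.$$

For $i\in K$, let $y^i$ be the configuration with support $\{i,b\}$ if $i\in\{s,t\}$, and support $\{i\}$ otherwise. The signed measure

$$\mu=\frac1k\Big(\sum_{i\in K}\delta_{y^i}-\delta_0\Big)$$

has mass one and is supported on configurations satisfying the constraints. Its marginal on $W$ is nonnegative whenever $W$ misses the support of some $y^i$. A set of size at most $k$ that meets all these supports contains both $b$ and $u$, so it is not a clique. Thus $\mu$ gives a point of $\mathbb L_k^H(H)$ with zero penalty and $\sum_{i\in K}q_i=(k+1)/k$. This point is not in $\mathbb L_k(H)$. □

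## 8 Hiding Many Bits in Few

Fix $r\ge4$ and put $R=32r$.

### 8.1 Towers of Expanders

**Definition 10.** A *tower* of arity $D$ and depth $d\ge1$ consists of disjoint layers $X_0,\dots,X_d$. For $i\ge1$, each element of $X_i$ has an ordered list of $D$ distinct *children* in $X_{i-1}$. For every $F\subseteq X_i$ with $|F|\le R$, at least $(D/8+1)|F|$ elements must be a child of exactly one member of $F$.

**Lemma 11.** *For every $d\ge1$ there are towers with $|X_d|\ge R\,2^{2^d}$ of the following two kinds: (i) $D=8$ and $|X_0|=2^{21}R$; (ii) an explicit tower with $D=2R$ and $|X_0|=4D^4$.*

*Proof.* (i) Take $|X_i|=R\,2^{21\cdot2^i}$. Consecutive layers then have sizes $RA$ and $RA^2$, with $A\ge2^{21}$. Split the lower layer into eight equal parts. For each upper element, choose one child from each part, uniformly and independently.

Fix $F$ of size $t\le R$ and reveal its $8t$ choices in turn. Given the past, each repeats an earlier choice with probability at most $8t/(RA)$. If there are fewer than $3t$ repeats, at least $8t-6t=2t$ elements are chosen exactly once. The probability that some $F$ fails is therefore at most

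$$\sum_{t=1}^R\Big(\frac{eRA^2}{t}\Big)^t2^{8t}\Big(\frac{8t}{RA}\Big)^{3t}=\sum_{t=1}^R\Big(\frac{2^{17}e\,t^2}{AR^2}\Big)^t\le\sum_{t\ge1}4^{-t}<1.$$

Choose each pair of layers separately.

(ii) Put $M_i=D^22^{2^i}$ and $X_i=\{0,\dots,M_i-1\}^2$. Give $(a,b)\in X_i$ the children $(j,a+jb)$ for $0\le j<D$. These lie in $\{0,\dots,D-1\}\times\{0,\dots,DM_i-1\}$. That set has size $M_{i-1}^2$, and we identify it with $X_{i-1}$ in lexicographic order. Two elements share at most one child. So if $|F|\le R$, each member of $F$ has at least $D-R+1\ge D/8+1$ children of its own. □

We use kind (i) everywhere except in Corollary 7.

### 8.2 Local Distributions on a Tower

Let $X=\bigcup_iX_i$ and $X^-=X\setminus X_d$. Identify subsets of $X$ with vectors over $\mathbb F_2$, and put

$$\|Y\|=\max_i|Y\cap X_i|.$$

Measuring size layer by layer is what makes the bounds below independent of the depth. For $z\notin X_0$, let $\rho_z$ consist of $z$ and its children. For $F\subseteq X\setminus X_0$, put $\rho_F=\sum_{z\in F}\rho_z$ and $\partial F=\rho_F\cap X^-$. Note that $\rho_F\cap X_d=F\cap X_d$. For an assignment $\xi$ of bits, $\xi(T)$ denotes its parity on $T$.

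The next lemma says that *any* assignment to the top layer looks locally as if each element were the parity of its children.

**Lemma 12.** *For each $\zeta\in\mathbb F_2^{X_d}$ and each $Y\subseteq X^-$ with $\|Y\|\le2Dr$, there is a distribution $\mu_Y^\zeta$ of $\xi\in\mathbb F_2^Y$ such that:*

*(a) for fixed $\zeta$, these distributions are consistent under marginalization;*

*(b) if $\|F\|\le1$ and $\partial F\subseteq Y$, then $(\xi,\zeta)$ has even parity on $\rho_F$;*

*(c) for fixed $Y$, the distribution depends on at most $R$ coordinates of $\zeta$.*

*Proof.* First we show that

$$\|F\|\le R\quad\Longrightarrow\quad\|\partial F\|\ge\tfrac D8\|F\|.\tag{2}$$

Choose $i\ge1$ with $|F\cap X_i|=\|F\|$. At least $(D/8+1)\|F\|$ elements of $X_{i-1}$ have exactly one parent in $F$. At most $\|F\|$ of them belong to $F$, and the others lie in $\partial F$. This proves (2).

Let $K_Y=\{F:\|F\|\le R,\ \partial F\subseteq Y\}$. By (2), each member satisfies $\|F\|\le16r=R/2$. Hence $K_Y$ is closed under addition. By (2) again, $\partial$ is injective on this subspace. The equations

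$$\xi(\partial F)=\zeta(F\cap X_d)\qquad(F\in K_Y)$$

are therefore consistent. Let $\mu_Y^\zeta$ be uniform on their solutions. Property (b) is immediate.

For $T\subseteq Y$, the mean of $(-1)^{\xi(T)}$ is $(-1)^{\zeta(F\cap X_d)}$ if $T=\partial F$ with $\|F\|\le R$, and is zero otherwise. This does not depend on $Y$, which proves (a).

A uniform member of $K_Y$ contains each element of $\bigcup_{F\in K_Y}F$ with probability $1/2$. Each member has at most $R/2$ elements in $X_d$, so the union has at most $R$. This proves (c). □

### 8.3 Words and Their Prefixes

Let $G=(V,E)$ have $n\ge2$ vertices, and take $d=\lceil\log_2\log_2(2n)\rceil$. Then $|X_d|\ge(R+1)n$, so we may give the vertices $v$ disjoint ordered sets $Z_v\subseteq X_d$ of size $R+1$.

Expand each element of $Z_v$ recursively into its children. This gives an ordered forest of complete $D$-ary trees, whose nodes are marked by elements of $X$. Its leaves spell a word $\omega(v)=\omega_1\cdots\omega_L$ over $X_0$, where $L=(R+1)D^d$. For $D=8$ we have $L=O(r\log^3n)$.

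For $0\le t\le L$, consider the maximal subtrees whose leaves all lie among the first $t$. Let $\lambda_{v,t}\subseteq X$ be the set of marks of their roots. Then $\lambda_{v,0}=\emptyset$ and $\lambda_{v,L}=Z_v$. Each $\lambda_{v,t}$ meets $X_d$ only inside $Z_v$, and has at most $D-1$ elements in every other layer.

To pass from $t-1$ to $t$, we add a leaf and repeatedly replace a complete set of siblings by their parent. There is at most one replacement per layer, so

$$\lambda_{v,t-1}+\{\omega_t\}+\lambda_{v,t}=\rho_F\quad\text{for some }F\text{ with }\|F\|\le1.\tag{3}$$

## 9 Proof of Theorem 5

### 9.1 The Circuit

Write $X_0=\{s_1,\dots,s_w\}$ and regard these as *data bits*. The circuit has $w+2$ wires. A *gate* acts on adjacent wires: it leaves its control $x$ unchanged and replaces its target $y$ by $z=x\oplus y$. Three gates *swap* adjacent values:

$$(x,y)\to(x,c)\to(y',c)\to(y',x'),\qquad c=x\oplus y,\quad y'=c\oplus x,\quad x'=c\oplus y'.\tag{4}$$

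A *stage* for a pair $(u,v)$ starts with the wires holding $(0,s_1,\dots,s_w,0)$. The two zeros are *accumulators*. The stage consists of two *runs*.

1. The run for $u$ uses the top accumulator. For each letter of $\omega(u)$, swaps move the accumulator next to that data bit, and a gate adds the bit to it. The accumulator then returns to wire 1.
2. The run for $v$ does the same with the bottom accumulator and $\omega(v)$. It brings the result to wire 2 for a *readout*, and then returns it to the bottom wire.

Every swap exchanges an accumulator with a data bit. The data bits thus stay in order, and no gate of the second run touches wire 1.

We use one stage for each edge $uv$, and a stage $(v,v)$ for each isolated vertex, in any order. Each stage has $O(wL)$ gates.

### 9.2 The Grid

Wire $j$ runs along row $2j-1$, so $\Gamma$ has $2w+3$ rows. To *tie* adjacent vertices is to constrain them to be equal. A gate occupies four columns. Its control row, the row in between and its target row are marked

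$$\begin{matrix}x&x&x&x\\ y&a&a&z\\ y&y&z&z\end{matrix}$$

(reflected if the target is above the control). Adjacent vertices with the same letter are tied. Each letter occupies a connected set, and every two letters are joined by a grid edge. We call $a$ the *carry*.

Consecutive vertices of a wire row are tied, except between $y$ and $z$ in a gate, and except on the top and bottom rows at the boundary of a stage. The first top and bottom vertices of each stage are constrained to be 0.

A readout occupies one column, in which the vertex in row 2 is tied to the vertex in row 3. The vertices in rows 1 and 2 of this column are the *outputs* of the two runs. All unused vertices in even rows are constrained to be 0. For later use, we allow *idle* columns outside the stages, which copy the data wires and are constrained to be 0 elsewhere. Without idle columns, $\Gamma$ has the size stated in Theorem 5.

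Split the columns of each stage between its two runs. The *region* of the second run is its columns without the top row. The region of the first run is the rest of the stage. Regions are disjoint and connected, and each contains the gates and the output of its run.

Let $\Phi_1$ be the total penalty of the ties and zero constraints. For each gate, expand $(x+y-z-2a)^2$ as a multilinear polynomial. Read each linear term at a vertex with that letter, and each product at an edge joining the two letters, inside the displayed block. This gives an affine *gate term*. Let $\Phi_2$ be the sum of the gate terms.

In a level-4 system, equality is transitive, and equal pairs of variables have the same distribution. So if $\Phi_1=0$, each gate term is the expectation of $(x+y-z-2a)^2$ on four representatives. It is then nonnegative, and if it vanishes, $z=x\oplus y$ holds. Put

$$\Phi=M_0\Phi_1+\Phi_2.$$

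Checking vertices shows that for large $M_0$, this is nonnegative on $\mathbb L_4(\Gamma)$ and vanishes there exactly when $\Phi_1=\Phi_2=0$.

Choose an output $o_v$ of one run for each $v$. The projection $\pi$ reads $q_v$ at $o_v$, and reads $q_{uv}$ at the edge joining the outputs of the stage for $uv$.

### 9.3 From the Grid to the Graph

**Lemma 13.** *Let $k\ge4$. In a level-$k$ system on $\Gamma$ with $\Phi(q)=0$, the outputs of all runs for the same vertex are equal. Moreover, $\pi(q)\in\mathbb L_k(G)$.*

*Proof.* Clusters of size four justify two rules. A relation on three variables continues to hold when one of them is replaced by an equal variable. If $z=x\oplus y$ and $z'=x\oplus y$ hold, then $z=z'$ holds.

In (4), the first relation can be written $y=c\oplus x$, so $y'=y$. Substitution then gives $x'=c\oplus y$, so $x'=x$. Swaps therefore preserve values, and all copies of a data bit are equal.

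Now compare two runs for $v$. Both accumulators start at 0 and add the same sequence of data bits. By the two rules and induction, they are equal after each letter, so the outputs are equal.

Restricting to $\{o_v:v\in V\}$ gives a level-$k$ system on $V$. The outputs of the stage for $uv$ have the same joint distribution as $(o_u,o_v)$, so this system has vector $\pi(q)$. □

### 9.4 From the Graph to the Grid

We prove the converse in a form that also serves in §10 and §11. Partition the runs into *classes*, each consisting of runs for a single vertex of $G$. For a set $W$ of grid vertices, let $\kappa(W)$ be the set of classes containing a run whose region meets $W$. Note that $|\kappa(W)|\le|W|$.

**Lemma 14.** *Let $\mathcal C$ be a cluster family on $\Gamma$ of order at most $r$. Suppose that for every cluster, edge or vertex $W$, the classes in $\kappa(W)$ belong to distinct vertices of $G$. Let $\sigma$ be a consistent system of distributions on these sets $\kappa(W)$ and their subsets, with one bit per class. Then there is a local system on $\mathcal C$ with $\Phi=0$ in which the outputs of each stage have the distribution that $\sigma$ gives to their classes.*

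*Proof.* **Labels.** Give each grid vertex other than a carry a label in $\mathbb F_2^X$:

- a vertex constrained to be 0 has label $\emptyset$;
- a copy of the data bit $s$ has label $\{s\}$;
- an accumulator after $t$ letters of $\omega(v)$ has label $\lambda_{v,t}$;
- the intermediate value $c$ in a swap of the last two has label $\lambda_{v,t}+\{s\}$.

Tied vertices have the same label. By (3), the three labels of any gate sum to some $\rho_F$ with $\|F\|\le1$, where $F=\emptyset$ within a swap. Each label has at most $D$ elements in each layer below the top.

Given bits $(\xi,\zeta)$, let the value of a vertex be their parity on its label, and let the value of a carry be $xy$. For $|W|\le r$, let $Y(W)$ be the set of elements of $X^-$ in the labels used to evaluate $W$. Each vertex uses at most two labels, so $\|Y(W)\|\le2Dr$.

**A system for each configuration.** Fix $x\in\{0,1\}^V$. Draw $\zeta$ uniformly subject to $\zeta(Z_v)=x_v$ for all $v$. Then draw $\xi$ from $\mu_{Y(W)}^\zeta$ and evaluate the vertices of $W$. Call the resulting distribution $\nu_W^x$.

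By Lemma 12(a), $\nu^x$ is a level-$r$ system. The ties and zero constraints hold, and every output for $v$ equals $x_v$. For a gate, let $Y$ be the part of $X^-$ covered by its three labels, so that $\|Y\|\le3D\le2Dr$. Evaluating under $\mu_Y^\zeta$ gives a joint distribution on its twelve vertices, with the same vertex and edge marginals as $\nu^x$. By Lemma 12(b), it satisfies $x+y=z+2a$ for the letters of the gate. Hence every gate term vanishes.

**Locality.** Let $U\subseteq V$ be the set of vertices with a run whose region meets $W$. We claim that $\nu_W^x$ depends only on $(x_v)_{v\in U}$.

The labels used for $W$ meet $X_d$ only in $\bigcup_{v\in U}Z_v$. By Lemma 12(c), the conditional distribution of $W$ given $\zeta$ depends on these coordinates and at most $R$ others. For $u\notin U$, the set $Z_u$ has $R+1$ elements, so one of its coordinates is unused. The coordinates of $Z_u$ that are used are thus uniform and independent of the rest, whatever the value of $x_u$. This proves the claim.

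**Averaging.** For a vertex, edge or subset of a cluster $W$, the classes in $\kappa(W)$ correspond bijectively to $U$. We may therefore define

$$\tau_W=\sum_{x\in\{0,1\}^{\kappa(W)}}\sigma_{\kappa(W)}(x)\,\nu_W^x.$$

If $W'\subseteq W$, the marginal of $\nu_W^x$ is $\nu_{W'}^x$, which depends only on the bits in $\kappa(W')$. Consistency of $\sigma$ then gives consistency of $\tau$.

The ties and zero constraints still hold. Each gate lies in a single region, so all of its vertices and edges are averaged with the same weights, and its term still vanishes. Thus $\Phi=0$, and the outputs have the required distributions. □

*Proof of Theorem 5.* Lemma 13 gives one inclusion. For the other, let the runs for each vertex form one class. Apply Lemma 14 to all sets of size at most $k$, with $\sigma$ any level-$k$ system on $V$. □

## 10 Proofs of Corollaries 6 and 7

### 10.1 Triangulations

For all large even $n$, there is a cubic graph $G$ on $n$ vertices with treewidth $\Omega(n)$ (Bollobás, 1988; Grohe and Marx, 2009). Build $\Gamma$ from $G$. It has $N$ columns, where $n\le N=O(r^2n\log^3n)$. Each vertex $v$ has three runs, with outputs $o_v^1,o_v^2,o_v^3$. Use the objective

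$$\sum_{v\in V}\big(2q_{o_v^1}-q_{o_v^2}-q_{o_v^3}\big)-M\Phi(q).$$

By Lemma 13 and (1), its maximum over $\mathbb L_4(\Gamma)$ is 0 for large $M$. The all-zero configuration attains this, so $\mathbb L_4$ is tight.

Let $H$ be a triangulation of $\Gamma$. Link two runs for the same vertex if $H$ has an edge between their regions, and take the connected components as classes. A clique of $H$ cannot meet two classes for the same vertex, so Lemma 14 applies to the cliques of size at most $r$.

Suppose some vertex has more than one class. The coefficients $2,-1,-1$ sum to zero, but no nonempty proper subcollection does. Hence one class has a positive coefficient sum. Let $\sigma$ give this class the value 1 and all other classes the value 0. Lemma 14 yields a point of $\mathbb L_r^H(\Gamma)$ with positive objective.

So if $\mathbb L_r^H(\Gamma)$ is tight, every vertex has a single class. The union of its three regions is then connected in $H$. These unions are disjoint, and the stage for $uv$ contains an edge between those of $u$ and $v$. Thus $G$ is a minor of $H$, and $H$ has treewidth $\Omega(n)=\Omega(N/(r^2\log^3N))$. □

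### 10.2 P-completeness

The problem is a linear program of polynomial size, so it is in P. For hardness we reduce from circuit evaluation, which is P-complete (Ladner, 1975). We may assume that each gate is the conjunction of two literals on distinct variables.

Let $\Psi$ be the total penalty that fixes the inputs, imposes the gates and sets the output to 1. Let $G$ be its graph. If $\Psi$ vanishes at a point of $\mathbb L_k(G)$, induction along the circuit shows that each variable takes its computed value. So $\min_{\mathbb L_k(G)}\Psi$ is zero if the circuit accepts, and positive otherwise.

Build $\Gamma$ with $r=k$ and the explicit tower of Lemma 11(ii). Its height depends only on $k$, and its length is polynomial. By Lemmas 13 and 14 and by (1), for large $M$ the maximum of $-\Psi\circ\pi-M\Phi$ over $\mathbb L_k(\Gamma)$ is nonnegative exactly when the circuit accepts.

By Cramer's rule, each vertex of the polytope of level-$k$ systems has a common denominator with polynomially many bits. Hence $M_0$ and $M$ may be powers of two with polynomial exponents. Each letter of a word is found by following the digits of its position down the tower, using numbers of $O(\log n)$ bits. The model can therefore be written in logarithmic space. □

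## 11 Proofs of the Cluster Bounds

### 11.1 Lists

Let $S$ be a set of variables and $\alpha_1,\dots,\alpha_J$ a sequence of assignments to $S$. The *list* of these entries has *selectors* $b_1,\dots,b_J$, further variables $c_0,\dots,c_J$, and constraints

$$c_0=0,\qquad c_j=c_{j-1}+b_j,\qquad b_j\le[x_s=\alpha_j(s)]\quad(s\in S).$$

To *select* entry $j$ is to set $b_j=1$, the other selectors to 0, and $c_i=[i\ge j]$.

Suppose these constraints hold in a level-$k$ system, and let $T$ be a product of at most $k-3$ other variables. Then

$$Tb_j=0\text{ holds for every }j\quad\Longrightarrow\quad Tc_J=0\text{ holds}.\tag{5}$$

This follows by induction, using the cluster formed by $c_{j-1},b_j,c_j$ and the variables of $T$.

### 11.2 Proof of Theorem 8

**A fixed graph.** Let $S$ consist of $k$ groups of $r+1$ bits. For $1\le p\le k$, form a list of all assignments in which group $p$ has odd parity and the other groups have even parity. Call its last variable $a_p$. Let $G_0$ be the graph of these constraints. It has no isolated vertices, and each edge meets exactly one list.

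Suppose the constraints hold at level $k$. Entries of different lists disagree on some bit, so $bb'=0$ holds for their selectors. Two applications of (5) give $a_pa_{p'}=0$ for $p\ne p'$. The cluster $\{a_1,\dots,a_k\}$ then gives $\sum_pq_{a_p}\le1$.

Let $\mu_p$ select a uniform entry of list $p$, set $S$ accordingly, and set all other lists to zero. Let $\mu_0$ set all lists to zero and make $S$ uniform. All these distributions satisfy the constraints. Put

$$\mu=\frac1{k-1}\Big(\sum_{p=1}^k\mu_p-\mu_0\Big).$$

Any $r$ bits of $S$ are uniform under $\mu_p$. So on a set of size at most $r$ that misses list $p$, the marginals of $\mu_p$ and $\mu_0$ agree, and the marginal of $\mu$ is a probability distribution. The vertex and edge marginals of $\mu$ have zero penalty and $\sum_pq_{a_p}=k/(k-1)$. They therefore lie outside $\mathbb L_k(G_0)$.

**Placing it in the grid.** Group the stages for $G_0$ according to the list that their edge meets. Each group fits in $\ell$ columns, where $\ell$ depends only on $k$ and $r$. Take $h=2w+3$, and mark $\lfloor N/\ell\rfloor$ disjoint *slots* of $\ell$ consecutive columns in the $h\times N$ grid.

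Suppose there are $k$ slots such that no cluster of $\mathcal C$ meets all of them. Put one group in each, and make all remaining columns idle. Use one class per vertex of $G_0$. For every cluster, edge or vertex $W$, the set $\kappa(W)$ has size at most $r$ and misses some list. Lemma 14 therefore applies, with $\sigma$ given by the marginals of $\mu$. It yields $q\in\mathbb L_{\mathcal C}(\Gamma)$ with $\Phi(q)=0$ and $\pi(q)\notin\mathbb L_k(G_0)$. By Lemma 13, $q\notin\mathbb L_k(\Gamma)$.

So if $\mathbb L_{\mathcal C}(\Gamma)\subseteq\mathbb L_k(\Gamma)$, every $k$ slots are met by one cluster. A cluster meets at most $r$ slots, which gives

$$|\mathcal C|\ge\binom{\lfloor N/\ell\rfloor}{k}\Big/\binom rk=\Omega(N^k).\qquad\square$$

### 11.3 Proof of Theorem 9(i)

Assume $n\ge k$. Let $f(x)$ be the MAP score minus the score of $x$. By LP duality, tightness of $\mathbb L_k$ gives an identity of multilinear polynomials

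$$f=\sum_{|W|=k}f_W,$$

where $f_W$ is a nonnegative function of the variables in $W$. The monomial $\prod_{i\in W}x_i$ can occur on the right only in $f_W$, and it does not occur in the quadratic $f$. So every $f_W$ has degree at most $k-1$.

By Carathéodory's theorem for cones, $f$ is a nonnegative combination of at most $\sum_{i<k}\binom ni$ of the $f_W$. Every local system on those sets gives $f$ a nonnegative value, so they form a tight family. □

### 11.4 Proof of Theorem 9(ii)

**The model.** Let $t\ge1$. Take a matrix $y$ of variables with $k-2$ rows and $r+1$ columns, and variables $g_0,\dots,g_t$ with the constraint $g_t=0$.

Each row of $y$ has a list consisting of $t$ consecutive *blocks*, where each block enumerates all rows of even parity. The variables of a block are the $b_j,c_j$ with $j$ in that block. The last variable of each list is constrained to equal $g_0$.

Read the matrix column by column as $y_1,\dots,y_L$. For each $1\le i\le t$, add a *segment* with its own variables $u_{\ell,\epsilon}$ ($0\le\ell\le L$) and $e_{\ell,\epsilon,\beta}$ ($1\le\ell\le L$), where $\epsilon,\beta\in\{0,1\}$. Its constraints are

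$$g_{i-1}\le u_{0,0},\qquad e_{\ell,\epsilon,\beta}=u_{\ell-1,\epsilon}\,[y_\ell=\beta],\qquad e_{\ell,\epsilon,\beta}\le u_{\ell,\epsilon\oplus\beta},\qquad u_{L,0}\le g_i.$$

Thus a segment passes a 1 from $g_{i-1}$ to $g_i$ whenever $y$ has even parity. Let $\Psi$ be the total penalty, and use the objective $q_{g_0}-M\Psi(q)$.

The model has $n=\Theta(t)$ variables. After deleting $y$ and $g_0$, the lists have treewidth 2 and the chain of segments has treewidth at most 4. The treewidth is therefore at most $(k-2)(r+1)+5\le kr$.

**Level $k$ is tight.** Suppose $\Psi=0$ in a level-$k$ system. Following a list to its end shows that $b\le g_0$ holds for every selector $b$.

Choose a selector $b^p$ from each list, and put $T=b^1\cdots b^{k-2}$. The chosen entries form a matrix of even parity. This matrix determines a path of variables from $g_0$ to $g_t$ through all the segments.

For consecutive variables $x,x'$ on the path, either $x\le x'$ is a constraint, or $(x,x')=(u_{\ell-1,\epsilon},e_{\ell,\epsilon,\beta})$. In the second case, let $p$ be the row of $y_\ell$. The cluster $\{b^p,y_\ell,x,x'\}$ gives $b^px\le x'$. In both cases, the cluster $\{b^1,\dots,b^{k-2},x,x'\}$ shows that $T\le x$ implies $T\le x'$. Starting from $T\le g_0$, we obtain $T\le g_t=0$.

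Now suppose that $b^1\cdots b^p=0$ holds for all choices of selectors, where $1\le p\le k-2$. Applying (5) to list $p$ gives $b^1\cdots b^{p-1}g_0=0$. If $p>1$, then $b^1\le g_0$ gives $b^1\cdots b^{p-1}=0$. Descending to $p=1$, we find that $g_0=0$ holds. By (1), the optimum over $\mathbb L_k$ is 0 for large $M$, and the all-zero configuration attains it.

**Many clusters are necessary.** Choose a segment $i_0$, and call its variables *part* 0. Choose one block in each list $p$, and call its variables part $p$. Let $\mathcal C$ have order at most $r$, and suppose that no cluster meets all $k-1$ parts. We show that $\mathcal C$ is not tight.

For $0\le p\le k-2$, define a distribution $\mu_p$ on configurations as follows.

- Draw $y$ uniformly with row $p$ odd and all other rows even. For $p=0$, all rows are even.
- For each even row, select the matching entry in the chosen block. For an odd row, select the first entry of the chosen block.
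- Set $g_i=[i<i_0]$. Set all $u$-variables to 1 in segments before $i_0$, and to 0 in segments after it.
- In segment $i_0$, set $u_{\ell,\epsilon}=[y_1\oplus\dots\oplus y_\ell=\epsilon]$.
- Define all $e$-variables by their product constraints.

Every constraint violated under $\mu_p$ involves a variable of part $p$. Also $g_0=1$, and the list variables outside the chosen blocks take the same constant values under all $\mu_p$.

We claim that $\mu_p$ and $\mu_{p'}$ agree on any set $W$ of size at most $r$ that misses parts $p$ and $p'$. For $\ell\ge1$, associate $y_\ell$ and all segment variables with first index $\ell$ to the column of $y_\ell$. There are $r+1$ columns, so some column $j$ is associated with no member of $W$.

If $p,p'\ge1$, flip the entries $(p,j)$ and $(p',j)$. This maps the matrices for $\mu_p$ bijectively to those for $\mu_{p'}$, and preserves every column parity. It therefore changes only parts $p,p'$ and variables associated with column $j$. If $p'=0$, flip only $(p,j)$. This changes only parts $p,0$ and variables associated with column $j$. In either case the values on $W$ are unchanged, proving the claim.

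For each $W$ of size at most $r$ that misses some part $p$, let $\tau_W$ be the marginal of $\mu_p$. By the claim, these distributions are well defined and consistent. They cover all clusters of $\mathcal C$. Each constraint meets at most one part, so its variables are covered too, and it holds. We obtain a point of $\mathbb L_{\mathcal C}$ with $\Psi=0$ and objective 1, so $\mathcal C$ is not tight.

There are $t^{k-1}$ choices of parts, and a cluster of size at most $r$ meets all parts for at most $\binom r{k-1}$ of them. A tight family therefore has at least $t^{k-1}/\binom r{k-1}=\Omega(n^{k-1})$ members. □
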